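# Non-Uniqueness in the Inverse Portfolio Problem: A Phase Transition for Sampled Normal Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse portfolio problem asks for a deviation measure under which an observed portfolio is mean-deviation optimal. This work determines how far apart its solutions are when the investor optimizes over $T$ sampled scenarios for $n$ risky assets. A risk-free asset and short selling are available, and the observer knows the scenarios and the portfolio weights exactly. Suppose the scenarios are i.i.d. normal, $n/T\to\gamma\in(0,1)$, and the investor uses a mixed CVaR-deviation that is finite on $\mathcal L^2$. Then there is an explicit threshold $\gamma_c$: below it, all normalized mixed CVaR solutions converge to the investor's deviation measure, and above it they do not. The threshold is $1/\sqrt2$ for the Gini deviation and $0$ for a single CVaR-deviation. The limiting diameter of the solution set is found for all but countably many $\gamma$. The main step applies to every finite law-invariant deviation measure and allows $k$ arbitrary factors to be added to the normal returns: if $n/(k+\ln T)\to\infty$ and $\limsup n/T<1$, the centered risk identifiers of all solutions are asymptotically parallel. For the mean-variance portfolio with normal scenarios and $\ln T\ll n\ll T/\ln T$, the diameter is of order $1/n$.

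**Key Words:** inverse portfolio problem, deviation measure, conditional value-at-risk, identification, phase transition.

## 1 Introduction

Risk preferences are hard to state, whereas portfolios are easy to observe. This has motivated attempts to infer the former from the latter. In the mean-deviation model of Rockafellar et al. [16, 17], an investor solves

$$\min_{X\in\mathcal V}\mathcal D(X)\quad\text{subject to}\quad EX\ge\pi, \tag{1}$$

where $\mathcal V$ is the set of feasible excess returns, $\pi>0$, and $\mathcal D$ is a deviation measure. Kalinchenko et al. [13] fitted a mixture of conditional value-at-risk (CVaR) deviations to market data. Grechuk and Zabarankin [10] showed that whenever a law-invariant deviation measure makes a given portfolio optimal, some mixed CVaR-deviation does so too.

The solution is rarely unique. The uniqueness result [10, Proposition 5] uses an infinite-dimensional set $\mathcal V$ built from the deviation measure itself. For a market of 91 stocks, [10, Example 4] notes that the solutions are many and suggests taking their supremum. Later work treats coherent risk measures [11], selects the solution closest to a reference risk function [14], and studies non-uniqueness when mean returns are the unknown [9]. In a complete market, an optimal payoff reveals a utility function [3]. None of these works bounds the distance between the deviation measures that explain one portfolio of $n$ assets.

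There are two reasons to expect that distance to be large. Optimality supplies only $n-1$ equations for $T-1$ unknown CVaR weights. Moreover, under a normal distribution all finite law-invariant deviation measures select the same portfolio. Their *sample* optimizers do differ, however, and Zhou and Yuan [20] describe the resulting sampling distributions for fixed $n$. The question here is whether the sampling error in a single portfolio reveals the deviation measure that produced it.

Often it does. Let the investor use $\mathcal D=\int_0^1\mathrm{CVaR}^\Delta_\alpha\,d\lambda(\alpha)$, finite on $\mathcal L^2$, and let $W$ be standard normal. The share of $\mathcal D(W)$ contributed by each risk-tolerance level is the probability measure $\mu$ below, and it defines a threshold:

$$d\mu(\alpha)=\frac{\mathrm{CVaR}^\Delta_\alpha(W)}{\mathcal D(W)}\,d\lambda(\alpha),\qquad \gamma_c=\inf_{I}\frac{|I|}{\mu(I)}. \tag{2}$$

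The infimum is over intervals $I\subset(0,1)$, and $|I|$ is the length of $I$. For i.i.d. normal scenarios with $n/T\to\gamma\in(0,1)$, Proposition 9 shows that the portfolio asymptotically determines $\mathcal D$ among mixed CVaR-deviations if $\gamma<\gamma_c$, and fails to do so if $\gamma>\gamma_c$. If $\ln T\ll n\ll T$, every such $\mathcal D$ is determined up to scale, even in the presence of $o(n)$ arbitrary factors (Proposition 6).

The proofs use Gordon's inequalities [7, 8], as is common in compressed sensing [1]. Two obstacles are specific to the inverse problem. The relevant cone depends on the scenario matrix through the optimal portfolio. In addition, ties among the portfolio's returns may create as many free directions as there are equations. Propositions 2 and 3 remove these obstacles. The forward asymptotics in Section 4 follow a familiar pattern: see [5] for a replica analysis of CVaR, [12] for sorted $\ell_1$ penalties, and [15, 18] for the method.

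The paper has six sections. Section 2 formulates the problem. Section 3 shows that the portfolio determines the risk identifier. Section 4 establishes the phase transition. Section 5 finds the rate for the mean-variance portfolio, and Section 6 concludes.

## 2 Deviation Measures and Sampled Scenarios

### 2.1 Risk Profiles

Random variables (r.v.'s) are elements of $\mathcal L^2(0,1)$, with inner product $\langle X,Y\rangle=E[XY]$, norm $\|X\|$, and quantile function $q_X$. A *deviation measure* is a lower semicontinuous sublinear functional $\mathcal L^2\to[0,\infty]$ that vanishes exactly on constants. All deviation measures below are law invariant and finite on bounded r.v.'s. **The investor's deviation measure $\mathcal D$ is assumed to be finite on $\mathcal L^2$.**

For a centered r.v. $z$, put $g_z(\alpha)=-\int_0^\alpha q_z(\beta)\,d\beta$. We use the standard inequalities

$$\langle X,Y\rangle\le\langle q_X,q_Y\rangle,\qquad \|q_X-q_Y\|\le\|X-Y\|,\qquad \|g_z-g_{z'}\|_\infty\le\|z-z'\|.$$

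The functional $\mathcal D$ is the support function of a closed bounded convex set $K$ of centered r.v.'s, and $1-K$ is its risk envelope [16]. Conditional averaging does not increase $\mathcal D$. Along with $z$, the set $K$ contains every centered $z'$ with $g_{z'}\le g_z$; see [10, Section 2.2 and Proposition 14].

A *profile* is a nonzero continuous concave function $h$ on $[0,1]$ with $h(0)=h(1)=0$. It defines the deviation measure $\mathcal D_h(X)=\int_0^1h\,dq_X$. By [10, Proposition 11],

$$d(\mathcal D_{h_1},\mathcal D_{h_2}):=\sup_{-1\le X\le1}|\mathcal D_{h_1}(X)-\mathcal D_{h_2}(X)|=2\|h_1-h_2\|_\infty. \tag{3}$$

Let $\mathrm{CVaR}^\Delta_\alpha(X)=EX-\alpha^{-1}\int_0^\alpha q_X$. A *mixed CVaR-deviation* is $\int\mathrm{CVaR}^\Delta_\alpha\,d\lambda(\alpha)$ for a probability measure $\lambda$ on $(0,1)$. It equals $\mathcal D_g$, where

$$g=g_f,\qquad f(\alpha)=1-\int_{(\alpha,1)}\beta^{-1}\,d\lambda(\beta).$$

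It is finite on $\mathcal L^2$ exactly when $f\in\mathcal L^2$. In that case $K=\{z: Ez=0,\ g_z\le g\}$.

### 2.2 Inverse Portfolio Problem

An r.v. on $T$ equiprobable scenarios is a vector in $\mathbb R^T$, identified with a step function on $(0,1)$. The Euclidean product and norm are $X\cdot Y$ and $|X|=\sqrt T\|X\|$. The subspace of centered vectors is $H$. The symbols $\mathbf P$ and $\mathbf E$ refer to the sampling of scenarios.

Let $2\le n<T$. The $T\times n$ matrix of excess returns is

$$R=R_0+\mathcal E, \tag{4}$$

where $R_0$ is any fixed matrix of rank at most $k$, and the rows of $\mathcal E$ are i.i.d. normal with any mean and any nonsingular covariance. The case $k=0$ is called *normal scenarios*. The feasible set in (1) is $\mathcal V=\{Rx:x\in\mathbb R^n\}$.

A change of basis in $\mathbb R^n$ makes the covariance the identity. Let $b$ be the vector of column means of $R$, and let $A=R-\mathbf 1b^\top$. Then $A=A_0+G$, where $A_0$ is fixed and has rank at most $k$, and the columns of $G$ are independent standard normal vectors in $H$. The vector $b$ has a density and is independent of $G$. Let $x^*$ solve (1), and put $X^*=Ax^*$.

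A deviation measure under which $x^*$ is optimal is called a *solution*. The scenarios cannot distinguish profiles that agree at the points $i/T$, so we consider profiles that are linear between those points. They correspond exactly to the positive multiples of $\sum_{i=1}^{T-1}\lambda_i\mathrm{CVaR}^\Delta_{i/T}$, the form used in [10, Proposition 8].

**Problem I** *Let $\mathcal G$ be the set of profiles $h$, linear between the points $i/T$, such that $\mathcal D_h$ is a solution and $\mathcal D_h(X^*)=\mathcal D(X^*)$. Describe $\mathcal G$ and find its diameter in the metric* (3).

Call $i/T$ a *cut* if the $i$-th smallest entry of $X^*$ is strictly less than the next one. Define the convex cone

$$\mathcal Z=\{Z\in H:\ Z\text{ is comonotone with }X^*,\ A^\top Z=cb\text{ for some }c>0\}.$$

Parts (ii) and (iii) below are versions of known optimality conditions [6, 10, 17].

**Proposition 1** *The following statements hold almost surely.*

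*(i) The portfolio $x^*$ is unique, and $X^*$ takes at least $T-n+1$ distinct values.*

*(ii) $\mathcal D'$ is a solution if and only if some $Z\in\mathcal Z$ satisfies $\langle Z,X\rangle\le\mathcal D'(X)$ for all $X\in\mathbb R^T$, with equality at $X^*$.*

*(iii) For $\mathcal D'=\mathcal D_h$, this condition on $Z$ means that $h\ge g_Z$, with equality at every cut.*

**Proof** The matrix $A$ has rank $n$ almost surely. Up to a positive factor, $x^*$ minimizes $\frac12\mathcal D(Ax)^2-b\cdot x$. The minimizers form the subdifferential at $b$ of a finite conjugate function, which is a singleton for almost every $b$.

Suppose $Ax$ takes at most $T-n$ values for some $x\neq0$. Then $x$ is orthogonal to the differences of rows of $A$ along the edges of a forest with $n$ edges. These differences are almost surely linearly independent, because $A$ has a density on $H^n$. This proves (i).

By the Karush–Kuhn–Tucker conditions, $x^*$ is optimal exactly when a subgradient $Z$ of $\mathcal D'$ at $X^*$ satisfies $A^\top Z=cb$ with $c\ge0$. Here $c>0$, since $\langle Z,X^*\rangle=\mathcal D'(X^*)>0$. Every subgradient of a permutation-invariant convex function is comonotone with its base point, as is seen by exchanging two coordinates. This proves (ii).

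Summation by parts gives $\langle Z,X\rangle\le\mathcal D_{g_Z}(X)$, with equality for comonotone vectors. Testing on indicators shows that $\langle Z,\cdot\rangle\le\mathcal D_h$ is equivalent to $g_Z\le h$. Finally, the measure $dq_{X^*}$ charges precisely the cuts. □

Thus the vectors $1-Z$, $Z\in\mathcal Z$, are exactly the risk identifiers that certify optimality of $x^*$ for some solution. Let $Z^*$ be a vector given by (ii) for the investor's own $\mathcal D$. Since averaging does not increase $\mathcal D$, we have $Z^*\in K$. Also $g_{Z^*}\in\mathcal G$.

### 2.3 Gaussian Comparison

Let $\Gamma\in\mathbb R^{p\times q}$, $\eta\in\mathbb R^p$, and $\chi\in\mathbb R^q$ have independent standard normal entries. For a set $\mathcal S\subset\mathbb R^q$, put $w(\mathcal S)=\mathbf E\sup_{u\in\mathcal S}\chi\cdot u$. We need three forms of Gordon's inequalities [7, 8, 18].

For a closed set $I\subset\mathbb R^q\times\mathbb R^p$,

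$$\mathbf P[\exists(y,u)\in I:\Gamma y=u]\le2\,\mathbf P\big[\exists(y,u)\in I:\big||y|\eta-u\big|\le\chi\cdot y\big]. \tag{5}$$

For a closed set $\mathcal S$ of unit vectors, (5) and Gaussian concentration give

$$\mathbf P[\mathcal S\cap\ker\Gamma\neq\emptyset]\le2\exp\big(-\tfrac14(\sqrt{p-1}-w(\mathcal S))_+^2\big). \tag{6}$$

For a compact set $\mathcal U$ in the centered ball of radius $\varrho$,

$$\mathbf E\min_{|y|=1}\max_{u\in\mathcal U}y\cdot\Gamma u\ge w(\mathcal U)-\varrho\sqrt p. \tag{7}$$

## 3 Recovering the Risk Identifier

### 3.1 Scenarios Conditioned on the Optimal Portfolio

Inequality (6) cannot be applied to $\mathcal Z$ directly, because $X^*$ depends on $A$. The next result shows that ignoring this dependence costs only a factor $n$ and a square root. Its proof starts with the change of variables behind the Kac–Rice formula [2].

For $Z\in H\setminus\{0\}$, let $P_Z$ be the orthogonal projection onto $H\cap Z^\perp$.

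**Proposition 2** *Let $m=n-k-2\ge1$. On an extension of the probability space, there are a positive multiple $X$ of $X^*$, a vector $Z\in\mathcal Z$, and a $T\times m$ matrix $B$ such that $B^\top Z'=0$ for all $Z'\in\mathcal Z$ and*

$$\mathbf P[(X,Z,B)\in\mathcal B]\le n\,\mathbf P[(X,Z,P_Z\Gamma)\in\mathcal B]^{1/2} \tag{8}$$

*for every Borel set $\mathcal B$. Here $\Gamma$ is an independent standard normal $T\times m$ matrix.*

**Proof** First let $\Psi$ be a smooth, strongly convex, permutation-invariant function on $H$. Its gradient vanishes only at $0$. Let $x$ minimize $\Psi(Ax)-b\cdot x$. Choose a Borel map $(x,b)\mapsto O(x,b)$, whose value is an $n\times m$ matrix with orthonormal columns in $\ker A_0\cap x^\perp\cap b^\perp$. Put

$$X=Ax,\qquad Z=\nabla\Psi(X),\qquad B=AO=GO.$$

For fixed $A$, the map $x\mapsto b=A^\top\nabla\Psi(Ax)$ is a diffeomorphism of $\mathbb R^n$. Its Jacobian is $J=\det(A^\top\nabla^2\Psi(Ax)A)$. If $p$ is the density of $b$, then for every Borel $F\ge0$,

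$$\mathbf EF(X,Z,B)=\int_{\mathbb R^n}\mathbf E_G\big[F(X,Z,B)\,p(A^\top Z)\,J\big]\,dx. \tag{9}$$

On the right, $x$ is deterministic, $G$ has its original normal law, and $O=O(x,A^\top Z)$.

Fix $x\ne0$ and reveal $G$ in three steps. First reveal $Gx$, which determines $X$ and $Z$. Next reveal $G^\top Z$, which determines $A^\top Z$ and $O$. Finally reveal $G(I-OO^\top)$. Each step reveals linear functionals chosen using only the earlier steps. Hence the unrevealed component of $G$ is standard normal on the orthogonal complement of those functionals. Since $O^\top x=0$ and $B^\top Z=0$, the conditional law of $B$ is that of $P_Z\Gamma$. Write $\mathbf E'$ for the corresponding conditional expectation.

Complete $O$ to an orthogonal matrix. The Cauchy–Binet formula expresses $J$ as a sum of squares of $n\times n$ determinants, each with $n-m$ revealed columns. Eliminating these columns leaves a constant times $\det(NB)$, where $N$ is a revealed $m\times T$ matrix. The columns of $NB$ are i.i.d. centered normal vectors. Each summand of $J$ therefore has the law of a constant times a product of independent $\chi_1^2,\dots,\chi_m^2$ variables. The ratio of its second moment to its squared mean is

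$$\prod_{j=1}^m\frac{j+2}{j}=\frac{(m+1)(m+2)}2\le n^2.$$

Minkowski's inequality gives $(\mathbf E'J^2)^{1/2}\le n\,\mathbf E'J$. By the Cauchy–Schwarz inequality,

$$\mathbf E'[FJ]\le n\,\bar F(X,Z)\,\mathbf E'J,\qquad \bar F(X,Z)=\big(\mathbf E_\Gamma F(X,Z,P_Z\Gamma)^2\big)^{1/2}.$$

Insert this in (9), and then apply (9) in reverse to $\bar F$. We obtain

$$\mathbf EF(X,Z,B)\le n\,\mathbf E\bar F(X,Z)\le n\big(\mathbf EF(X,Z,P_Z\Gamma)^2\big)^{1/2}. \tag{10}$$

Now let $\Psi_j$ be a radial mollification of $\frac12\mathcal D^2$ on $H$ at scale $1/j$, plus $|X|^2/j$. These functions are of the type just considered, and they converge to $\frac12\mathcal D^2$ locally uniformly. By Proposition 1(i), the minimizers $x_j$ converge almost surely to a positive multiple of $x^*$. The gradients $Z_j$ are almost surely bounded.

Hence the laws of $(A,b,x_j,Z_j,O_j)$ are tight. Take a weak limit along a subsequence. The conditions that $Z_j$ is comonotone with $Ax_j$, that $A^\top Z_j=b$, and that $O_j^\top b=0$ are closed. In the limit, therefore, $Z\in\mathcal Z$, and $B=AO$ satisfies $B^\top Z'=0$ for every $Z'\in\mathcal Z$.

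Since $Z\neq0$, inequality (10) passes to the limit for bounded continuous $F$. Approximation in $L^2$ of the sum of the two laws extends it to indicators. □

### 3.2 Ties

A vector comonotone with $X^*$ can vary freely among scenarios on which $X^*$ is constant. This may provide $n-1$ free directions, against fewer than $n$ equations in Proposition 2. The next result gains a constant fraction of these directions, whatever the pattern of ties.

**Proposition 3** *For $\theta\in(0,1)$ and $r\in(0,1]$, there is $\kappa>0$ with the following property. Let $n\le\theta T$, let $X$ take at least $T-n+1$ values, and let $Z\in H$ be comonotone with $X$, with $|Z|=1$. Then the set*

$$\mathcal S=\{u\in H:\ |u|=1,\ Z+ru\text{ is comonotone with }X\}$$

*satisfies $w(\mathcal S)\le(1-\kappa)\sqrt n+2r^{-1}\sqrt{\ln T}$.*

**Proof** Order the scenarios so that $X$ is nondecreasing, and call its level sets *blocks*. Let $t\le n-1$ be $T$ minus the number of blocks. The union $I$ of the blocks with more than one element has at most $2n$ elements. Every block has at most $\theta T$ elements, so some block ends at an index $i_0$ with $\min\{i_0,T-i_0\}\ge(1-\theta)T/2$.

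Let $\xi$ be standard normal in $\mathbb R^T$. Put $L=1+17/(r\sqrt{1-\theta})$ and $\kappa=\mathbf E(\xi_1-L)_+$. Write $\xi=\psi+\zeta$, where

$$\psi_i=\begin{cases}(\xi_i-L)_+-\kappa,& i\in I,\ i\le i_0,\\ \kappa-(-\xi_i-L)_+,& i\in I,\ i>i_0,\\ 0,& i\notin I.\end{cases}$$

We bound the contributions of $\psi$ and $\zeta$ separately.

For $u\in\mathcal S$, put $Y=Z+ru$, so that $|Y|\le2$. There is a number $c$ with $Y_i\le c$ for $i\le i_0$ and $Y_i\ge c$ for $i>i_0$. The choice of $i_0$ gives $c^2\le8/((1-\theta)T)$. For each $i\in I$, we have $\psi_i(Y_i-c)\le\kappa|Y_i-c|$. Consequently,

$$\psi\cdot Y\le\kappa\sqrt{2n}\,|Y-c\mathbf 1|+|c|\sum_{i\in I}|\psi_i|.$$

Now $|Y-c\mathbf 1|^2\le12/(1-\theta)$, $\mathbf E|\psi_i|\le2\kappa$, and $\mathbf E[\psi\cdot Z]=0$. It follows that

$$\mathbf E\sup_{u\in\mathcal S}\psi\cdot u\le\frac{17\kappa\sqrt n}{r\sqrt{1-\theta}}=(L-1)\kappa\sqrt n. \tag{11}$$

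Let $\Pi$ denote averaging over blocks. For $i\in I$, the variance of $\zeta_i$ is at most $\mathbf E\min\{\xi_1,L\}^2\le1-2L\kappa$. The operator $I-\Pi$ is a projection of rank $t$ that involves only these coordinates. Therefore

$$\mathbf E\sup_{u\in\mathcal S}\zeta\cdot(u-\Pi u)\le\mathbf E|\zeta-\Pi\zeta|\le(1-L\kappa)\sqrt n. \tag{12}$$

Finally, $\Pi Y$ belongs to the set $\mathcal M$ of nondecreasing centered vectors of length at most $2$. The variables $\zeta_i$ and $\psi_i$ are centered nondecreasing functions of $\xi_i$. For convex $F$, Chebyshev's association inequality gives

$$\mathbf EF(\xi_i)\ge\mathbf EF(\zeta_i)+\mathbf E[F'(\zeta_i)\psi_i]\ge\mathbf EF(\zeta_i).$$

Replacing the independent coordinates one at a time, and using $\mathbf E[\zeta\cdot\Pi Z]=0$, we get

$$\mathbf E\sup_{u\in\mathcal S}\zeta\cdot\Pi u\le r^{-1}w(\mathcal M)\le2r^{-1}\sqrt{\ln T}. \tag{13}$$

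The last step uses the known value $\sum_{i=2}^T1/i$ for the mean squared length of the projection of $\xi$ onto the centered monotone cone [1]. Adding (11)–(13) completes the proof. □

### 3.3 All Solutions Have Nearly Parallel Risk Identifiers

**Proposition 4** *For every $\theta\in(0,1)$ and $\epsilon>0$, there is $\delta>0$ with the following property. In the model* (4), *if*

$$k+\ln T\le\delta n\qquad\text{and}\qquad n\le\theta T,$$

*then with probability at least $1-e^{-\delta n}$, any two vectors in $\mathcal Z$ make an angle of at most $\epsilon$. The constant $\delta$ does not depend on $\mathcal D$, on $R_0$, or on the mean and covariance of $\mathcal E$.*

**Proof** Put $r=\min\{1,\epsilon/2\}$ and take $(X,Z,B)$ from Proposition 2. Let $\mathcal S$ be the set in Proposition 3 for $X$ and $Z/|Z|$.

Suppose some vector in $\mathcal Z$ makes an angle larger than $\arctan r$ with $Z$. The cone $\mathcal Z$ is convex and does not contain $0$. Hence it contains $Z/|Z|+ru$ for some $u\in\mathcal S\cap Z^\perp$, and then $B^\top u=0$.

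If $B$ is replaced by $P_Z\Gamma$, this equation becomes $\Gamma^\top u=0$. For small $\delta$, Propositions 1(i) and 3 give $\sqrt{m-1}-w(\mathcal S)\ge\kappa\sqrt n/2$. By (6) and (8), the probability of the event under consideration is at most

$$\sqrt2\,n\,e^{-\kappa^2n/32}\le e^{(2\delta-\kappa^2/32)n}\le e^{-\delta n}.$$

Outside this event, all pairwise angles are at most $2r\le\epsilon$. □

By Proposition 1(iii), the risk identifier fixes a profile only at the cuts. Between them, the only restriction is concavity. The following elementary fact describes its effect.

**Proposition 5** *Let $g$ be a profile, let $S\subset(0,1)$ be a nonempty set of points at which $g$ is differentiable, and let $\bar g$ be the infimum of the tangent lines at these points. Let $h_T$ be concave functions with $h_T\ge g-o(1)$ uniformly on $[0,1]$. Suppose that for each $\alpha\in S$ there are $\alpha_T\to\alpha$ with $h_T(\alpha_T)\to g(\alpha)$. Then $h_T\le\bar g+o(1)$ uniformly. If $S$ is dense in $[0,1]$, then $\bar g=g$.*

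**Proof** A supporting line of $h_T$ at $\alpha_T$ lies above $g-o(1)$, and its value at $\alpha_T$ tends to $g(\alpha)$. Its coefficients are therefore bounded, and every limit is the tangent to $g$ at $\alpha$.

The function $\bar g$ is concave and upper semicontinuous on $[0,1]$, hence continuous. By compactness, it is uniformly approximated by minima of finitely many tangents. This proves the bound. The last assertion follows from continuity and $\bar g=g$ on $S$. □

From now on, $\mathcal D$ is fixed, $T\to\infty$, and random quantities converge in probability. Deterministic arguments such as Proposition 5 are applied along almost surely convergent subsequences.

**Proposition 6** *In the model* (4), *let $\mathcal D=\mathcal D_g$ be a mixed CVaR-deviation, and let $k+\ln T=o(n)$ and $n=o(T)$. Then*

$$\sup_{h\in\mathcal G}\ \inf_{c>0}\|ch-g\|_\infty\to0.$$

**Proof** Let $Z\in\mathcal Z$ correspond to $h$, and put $c=\|Z^*\|/\|Z\|$. Since $K$ is bounded, Proposition 4 gives $\|cZ-Z^*\|\to0$, uniformly in $h$. At every cut, $ch-g=g_{cZ}-g_{Z^*}$, which tends to zero uniformly.

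The cuts divide $[0,1]$ into intervals of length at most $n/T$. Concavity gives $ch\ge g-o(1)$. Proposition 5, with $S$ the set of all differentiability points of $g$, gives the reverse bound. □

## 4 Phase Transition

In this section, the scenarios are normal and $n/T\to\gamma\in(0,1)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $W=\Phi^{-1}$, regarded as an r.v. on $(0,1)$.

### 4.1 General Deviation Measures

Consider the problem

$$v^2=\max_{z\in K}\big(\langle z,W\rangle^2-\gamma\|z\|^2\big),\qquad v\ge0. \tag{14}$$

Replacing $z$ by $q_z$ does not decrease the objective, so it suffices to consider nondecreasing $z$. On this convex and weakly compact subset of $K$, the objective is weakly upper semicontinuous. Thus a maximizer exists.

The set $K$ contains a small multiple of every bounded centered r.v. Truncating $W$ therefore shows that $v>0$. Every nondecreasing maximizer also maximizes the strictly concave function $\langle z,W\rangle-(v^2+\gamma\|z\|^2)^{1/2}$, so there is exactly one. Denote it by $z_\gamma$, and put

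$$a=\langle z_\gamma,W\rangle,\qquad x_\gamma=aW-\gamma z_\gamma,\qquad g_\gamma=g_{z_\gamma}.$$

The first-order condition for (14) is

$$\langle x_\gamma,z-z_\gamma\rangle\le0\quad\text{for all }z\in K. \tag{15}$$

Let $\mathcal Z_1=\{Z\in\mathcal Z:\langle Z,X^*\rangle=\mathcal D(X^*)\}$. These are the vectors that correspond to profiles in $\mathcal G$.

**Proposition 7** *After multiplication of $X^*$ by a positive random factor, $\|q_{X^*}-x_\gamma/v\|\to0$. Moreover, $\sup_{Z\in\mathcal Z_1}\|g_Z-g_\gamma\|_\infty\to0$.*

**Proof** Rotate $\mathbb R^n$ so that $b$ lies along the first axis, and write $A=(\xi,G_1)$. After rescaling, $X^*=\xi+G_1y^*$ minimizes $\mathcal D(\xi+G_1y)$ over $y\in\mathbb R^{n-1}$. Also $G_1^\top Z^*=0$ and $\mathcal D(X^*)=\langle Z^*,\xi\rangle$.

Let $\eta$ and $\chi$ be independent standard normal vectors in $H$ and $\mathbb R^{n-1}$, independent of $\xi$. Then $|\chi|/\sqrt T\to\sqrt\gamma$. Convergence of empirical quantile functions and a finite net on the circle give

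$$\omega:=\sup_{c_1^2+c_2^2=1}\|q_{c_1\xi+c_2\eta}-W\|\to0.$$

We claim that, uniformly in $y\in\mathbb R^{n-1}$ and with $\rho=(1+|y|^2)^{1/2}$,

$$\|q_{\xi+G_1y}-\rho W\|\le\sqrt\gamma\,|y|+o(1)\rho. \tag{16}$$

This is a form of the Wasserstein bound of Montanari and Zhou [15]. To prove it, condition on $\xi$ and apply (5) to the pairs $(y,u)$ with $\|q_{\xi+u}-\rho W\|\ge\sqrt\gamma|y|+\epsilon\rho$. The inequality $\big||y|\eta-u\big|\le\chi\cdot y$ implies $\|q_{\xi+u}-\rho W\|\le\rho\omega+|y||\chi|/\sqrt T$. The right side of (5) therefore tends to zero for every $\epsilon>0$.

Similarly, uniformly over $Z\in H$ with $G_1^\top Z=0$,

$$\big(\langle Z,\xi\rangle^2+\gamma\|Z\|^2\big)^{1/2}\le\langle q_Z,W\rangle+o(1)\|Z\|. \tag{17}$$

Here apply (5) to $G_1^\top$ and the pairs $(Z,0)$, $\|Z\|=1$, that violate (17) by at least $\epsilon$. The comparison event requires $\langle Z,\eta\rangle\ge|\chi|/\sqrt T$. On the other hand, $(\langle Z,\xi\rangle^2+\langle Z,\eta\rangle^2)^{1/2}\le\langle q_Z,W\rangle+\omega$. Again the right side of (5) tends to zero.

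Since $q_{Z^*}\in K$, inequality (17) gives

$$\mathcal D(X^*)^2\le\langle q_{Z^*},W\rangle^2-\gamma\|Z^*\|^2+o(1)\le v^2+o(1). \tag{18}$$

Put $s=|y^*|$, $\rho=(1+s^2)^{1/2}$, $\nu=\|z_\gamma\|$, and $\Delta=q_{X^*}-\rho W$. By (16),

$$\mathcal D(X^*)\ge\langle z_\gamma,q_{X^*}\rangle=a\rho+\langle z_\gamma,\Delta\rangle\ge a\rho-\sqrt\gamma\,\nu s-o(1)\rho. \tag{19}$$

Since $a^2-\gamma\nu^2=v^2>0$, the function $a(1+s^2)^{1/2}-\sqrt\gamma\nu s$ grows linearly. Its minimum is $v$, attained only at $s=\sqrt\gamma\nu/v$. Thus (18) and (19) force

$$s\to\sqrt\gamma\nu/v,\qquad\rho\to a/v,\qquad\mathcal D(X^*)\to v,\qquad\langle z_\gamma,\Delta\rangle\to-\gamma\nu^2/v.$$

By (16), $\|\Delta\|\le\gamma\nu/v+o(1)$. Expanding the square gives $\|\Delta+\gamma z_\gamma/v\|\to0$, which is the first assertion.

Now (18) shows that $q_{Z^*}$ is a maximizing sequence in (14). It therefore converges weakly to $z_\gamma$. Integration is a compact operator from $\mathcal L^2$ to $C[0,1]$, so $g_{Z^*}\to g_\gamma$ uniformly.

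By Proposition 4, $Z/\|Z\|-Z^*/\|Z^*\|\to0$ uniformly over $Z\in\mathcal Z_1$. Take the inner product with $X^*$. Since $\|X^*\|$ and $\|Z^*\|$ are bounded and $\mathcal D(X^*)\to v>0$, we get $\|Z^*\|/\|Z\|\to1$. Hence $\|Z-Z^*\|\to0$ uniformly, and the second assertion follows. □

In particular, $x_\gamma$ is nondecreasing. It is nonconstant because $\langle x_\gamma,z_\gamma\rangle=v^2$. The nondecreasing functions $x_\gamma$ and $\gamma z_\gamma$ have the continuous sum $aW$, so both are continuous. Thus $g_\gamma$ is continuously differentiable on $(0,1)$.

Let $S_\gamma\subset(0,1)$ be the support of $dx_\gamma$. Let $\bar g_\gamma$ be the infimum of the tangents to $g_\gamma$ at the points of $S_\gamma$.

**Proposition 8** *For every $\epsilon>0$, with probability tending to one, all $h\in\mathcal G$ satisfy*

$$g_\gamma-\epsilon\le h\le\bar g_\gamma+\epsilon.$$

*If $x_\gamma$ is strictly increasing, then $\operatorname{diam}\mathcal G\to0$.*

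**Proof** By Propositions 1(iii) and 7, $h\ge g_\gamma-o(1)$ everywhere and $h=g_\gamma+o(1)$ at the cuts, uniformly in $h$. Every $\alpha\in S_\gamma$ is a limit of cuts. Otherwise, along a subsequence, $q_{X^*}$ would be constant on a fixed neighborhood of $\alpha$, and so would $x_\gamma$. Now apply Proposition 5. □

**Example 1** *For standard deviation and every $\gamma<1$, all profiles in $\mathcal G$ converge uniformly to $g_W(\alpha)=\varphi(\Phi^{-1}(\alpha))$.*

**Detail.** Here $K$ is the unit ball of centered r.v.'s, so $z_\gamma=W$ and $x_\gamma=(1-\gamma)W$. □

### 4.2 Mixed CVaR-Deviations

The next proposition is the main result.

**Proposition 9** *Let the scenarios be normal, and let $n/T\to\gamma\in(0,1)$. Let $\mathcal D=\mathcal D_g$ be a mixed CVaR-deviation that is finite on $\mathcal L^2$, and let $\gamma_c$ be given by* (2).

*(i) If $\gamma<\gamma_c$, then $\sup_{h\in\mathcal G}\|h-g\|_\infty\to0$.*

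*(ii) If $\gamma>\gamma_c$, then $g_\gamma\ne g$ and $\operatorname{diam}\mathcal G\ge2\|g-g_\gamma\|_\infty-o(1)$.*

*(iii) If*

$$g>g_\gamma\quad\text{on }(0,1)\setminus S_\gamma, \tag{20}$$

*then $\operatorname{diam}\mathcal G\to2\|\bar g_\gamma-g_\gamma\|_\infty$. Condition* (20) *holds for all but countably many $\gamma$.*

**Proof** Put $a_0=\langle f,W\rangle=\mathcal D(W)$ and $x=a_0W-\gamma f$. We have $dW=d\alpha/\varphi(W)$, $df=d\lambda/\alpha$, and $\mathrm{CVaR}^\Delta_\alpha(W)=\varphi(W(\alpha))/\alpha$. Therefore

$$dx=\frac{a_0}{\varphi(W(\alpha))}\,\big(d\alpha-\gamma\,d\mu(\alpha)\big).$$

So $x$ is nondecreasing exactly when $\gamma\le\gamma_c$, and it is strictly increasing when $\gamma<\gamma_c$.

Suppose $x$ is nondecreasing, and put $u=\mathcal D(x)=\langle f,x\rangle=a_0^2-\gamma\|f\|^2\ge0$. For nondecreasing $z\in K$,

$$0\le a_0\langle z,W\rangle=\langle z,x\rangle+\gamma\langle z,f\rangle\le u+\gamma\|z\|\|f\|\le a_0\big(u+\gamma\|z\|^2\big)^{1/2}.$$

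Hence $f$ solves (14), so that $z_\gamma=f$ and $x_\gamma=x$. Proposition 8 now proves (i).

Conversely, $z_\gamma=f$ implies $x=x_\gamma$, which is nondecreasing. Thus $g_\gamma\ne g$ for $\gamma>\gamma_c$. The set $\mathcal G$ contains both $g_{Z^*}$ and the linear interpolant of $g$ at the points $i/T$. They converge to $g_\gamma$ and $g$, respectively. This proves (ii).

The upper bound in (iii) follows from Proposition 8. For the lower bound, recall that $g_{Z^*}\in\mathcal G$ and that $\bar g_\gamma=g_\gamma$ on $S_\gamma$. It suffices to find, for each $\alpha_0\in(0,1)\setminus S_\gamma$, members of $\mathcal G$ whose values at $\alpha_0$ are asymptotically at least $\bar g_\gamma(\alpha_0)-\epsilon$.

Let $(\alpha_1,\alpha_2)$ be the component of $(0,1)\setminus S_\gamma$ that contains $\alpha_0$. Choose $\alpha_1<\beta_1<\alpha_0<\beta_2<\alpha_2$. At every cut, $g=g_{Z^*}$. By (20) and Proposition 7, with probability tending to one there is no cut in $[\beta_1,\beta_2]$.

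On this interval, replace $g_{Z^*}$ by the minimum of its supporting lines at $\beta_1$ and $\beta_2$. Then interpolate at the points $i/T$. By Proposition 1(iii), the resulting profile belongs to $\mathcal G$. Its value at $\alpha_0$ tends to $\min_j\ell_{\beta_j}(\alpha_0)$, where $\ell_\beta$ is the tangent to $g_\gamma$ at $\beta$.

Now let $\beta_j\to\alpha_j$. If $\alpha_j\in(0,1)$, then $\alpha_j\in S_\gamma$, and $\ell_{\beta_j}(\alpha_0)\to\ell_{\alpha_j}(\alpha_0)\ge\bar g_\gamma(\alpha_0)$. If $\alpha_j\in\{0,1\}$, then $\ell_{\beta_j}(\alpha_0)\to+\infty$, because $z_\gamma-aW/\gamma$ is constant on the component and $W$ is unbounded. This proves the limit in (iii).

It remains to count the exceptions to (20). Put $\tau=\gamma/a$. By (15), $z_\gamma$ is the projection of $W/\tau$ onto $K$. Since $\gamma=\tau\langle z_\gamma,W\rangle$, distinct values of $\gamma$ give distinct values of $\tau$. Taking $z=f$ in (15) gives $\int(g-g_\gamma)\,dx_\gamma\le0$, so $g=g_\gamma$ on $S_\gamma$.

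Consider the functions $F_\tau=g_W-\tau g$ and $\widehat F_\tau=g_W-\tau g_\gamma=g_{x_\gamma/a}$. The latter is concave and majorizes $F_\tau$. It agrees with $F_\tau$ on $S_\gamma\cup\{0,1\}$ and is linear on each complementary interval. It is therefore the least concave majorant of $F_\tau$.

If (20) fails, then $\widehat F_\tau$ is linear on an open interval $J$ with rational endpoints and touches $F_\tau$ at some $\alpha\in J$. For $0<\tau'<\tau$, the function

$$(\tau'/\tau)\widehat F_\tau+(1-\tau'/\tau)g_W$$

is strictly concave, majorizes $F_{\tau'}$, and touches it at $\alpha$. Hence the least concave majorant of $F_{\tau'}$ is not linear on $J$. Each such $J$ thus corresponds to at most one exceptional $\gamma$. □

**Remark 1** The proof locates the lost information. For $\gamma>\gamma_c$, compact subintervals of $\{g>g_\gamma\}$ contain no cuts with probability tending to one. The optimal return then has an atom whose probability stays bounded away from zero. Proposition 4 still recovers the risk identifier, but the profile can vary over the levels covered by the atom.

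**Example 2** *For the Gini deviation $\mathcal D(X)=\frac12E|X-X'|$, where $X'$ is an independent copy of $X$, the threshold is $\gamma_c=1/\sqrt2$.*

**Detail.** Here $d\lambda=2\alpha\,d\alpha$, so the density of $\mu$ is proportional to $\varphi(W(\alpha))$. This function has integral $1/(2\sqrt\pi)$ and maximum $1/\sqrt{2\pi}$. □

**Example 3** *For $\mathcal D=\mathrm{CVaR}^\Delta_\beta$, we have $\gamma_c=0$. For every $\gamma$, the set $(0,1)\setminus S_\gamma$ is an interval of length $\gamma$, condition* (20) *holds, and $\bar g_\gamma=g$. If $\beta=1/2$, then*

$$\operatorname{diam}\mathcal G\to\gamma-\frac{2(\varphi(0)-\varphi(w))}{w},\qquad w=\Phi^{-1}\Big(\frac{1+\gamma}2\Big).$$

**Detail.** The measure $\mu$ is a point mass, and $K=\{z:Ez=0,\ 1-1/\beta\le z\le1\}$. The projection $z_\gamma$ is $W/\tau+c$ clipped to $[1-1/\beta,1]$, for some constant $c$. Let $(\alpha_1,\alpha_2)$ be the interval on which it is not clipped. Gaussian integration by parts gives $\gamma=\tau\langle z_\gamma,W\rangle=\alpha_2-\alpha_1$.

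Outside this interval, $g_\gamma$ coincides with the two linear pieces of $g$, and inside it $g_\gamma<g$. For $\beta=1/2$, $z_\gamma$ is $W/w$ clipped to $[-1,1]$. The largest gap is at $1/2$, where $g=1/2$ and $g_\gamma=(1-\gamma)/2+(\varphi(0)-\varphi(w))/w$. □

Thus a single CVaR-deviation is asymptotically the *largest* element of $\mathcal G$. In this case, taking the supremum of the solutions, in the spirit of [10], recovers the investor's preferences even though the solution set does not shrink.

## 5 Rate for the Mean-Variance Portfolio

The portfolio in [10, Example 4] minimizes variance. For that investor and normal scenarios, the size of the solution set is governed by the number of assets.

**Proposition 10** *Let $\mathcal D$ be standard deviation, let the scenarios be normal, and let $n<T$ and $n/\ln T\to\infty$. Then $n\operatorname{diam}\mathcal G$ is bounded in probability. If also $n\ln T=o(T)$, then $\operatorname{diam}\mathcal G\ge c/n$ with probability tending to one, where $c>0$ is an absolute constant.*

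**Proof** Below, $c$ and $C$ denote positive absolute constants. We have $Z^*=X^*/\|X^*\|$. By orthogonal invariance in $H$, this vector is uniform on a sphere. Given $Z^*$, the space $\{Ax:b\cdot x=0\}$ is a uniformly distributed $(n-1)$-dimensional subspace of $H\cap Z^{*\perp}$.

We may therefore take $Z^*=(V-EV)/\sigma(V)$, where $V_1<\dots<V_T$ are standard normal order statistics and $\sigma(V)\to1$ is their standard deviation. Every point $i/T$, $0<i<T$, is a cut. With $P=P_{Z^*}$ and an independent standard normal $(n-1)\times T$ matrix $\Gamma$,

$$\mathcal G=\{g_{Z^*+U}:\ U=PU,\ \Gamma U=0,\ Z^*+U\text{ is nondecreasing}\}. \tag{21}$$

*Upper bound.* We use the standard link between local widths and least squares [4], and the pointwise method of Zhang [19]. For an independent standard normal $\xi\in\mathbb R^T$, put

$$\Lambda(s)=\max\{\xi\cdot U-|U|^2/(2s):\ V+U\text{ is nondecreasing}\}.$$

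The maximizer $U(s)$ is the isotonic regression of $V+s\xi$, minus $V$. Also $\Lambda(0+)=0$ and $\Lambda'(s)=|U(s)|^2/(2s^2)$.

Let $j=\min\{i,T+1-i\}$, and let $0\le l\le j/2$ be an integer. The min-max formula for isotonic regression gives

$$U_i(s)\le V_{i+l}-V_i+s\max_{i'\le i}\frac{\xi_{i'}+\dots+\xi_{i+l}}{i+l-i'+1},$$

together with a symmetric lower bound. By Doob's inequality for reverse martingales, the maximum has second moment at most $4/(l+1)$.

The function $\Phi^{-1}(\alpha)$ is Lipschitz in $\ln(\alpha/(1-\alpha))$. The logarithm of the ratio of the $(i+1)$-st to the $i$-th uniform order statistic is exponential with mean $1/i$. Hence $\mathbf E(V_{i+l}-V_{i-l})^2\le Cl^2/j^2$. Choosing $l=\lfloor\min\{j/2,(sj)^{2/3}\}\rfloor$ gives

$$\mathbf EU_i(s)^2\le C\big(s^{4/3}j^{-2/3}+s^2/j\big).$$

Summing over $i$ and integrating over $s$, we obtain $\mathbf E\Lambda(s)\le C(s^{1/3}T^{1/3}+s\ln T)$.

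Fix $M\ge1$. Put $r=M\sqrt T/n$, $s=r/\sqrt n$, and $\mathcal S=\{u:|u|=1,\ V+ru\text{ is nondecreasing}\}$. Then

$$w(\mathcal S)\le\tfrac12\sqrt n+r^{-1}\mathbf E_\xi\Lambda(s),\qquad r^{-1}\mathbf E\Lambda(s)\le C\sqrt n\big(M^{-2/3}+n^{-1}\ln T\big).$$

By Markov's inequality and (6), $\mathcal S$ misses $\ker\Gamma$ with probability at least $1-CM^{-2/3}-o(1)$. On that event, convexity gives $\sigma(V)\|U\|<M/n$ for every $U$ in (21). This proves the upper bound.

*Lower bound.* Divide $[-1,1]$ into $N=C_1n$ equal intervals, where $C_1$ is a large absolute integer. By Chernoff's inequality, with probability tending to one, each third of each interval contains between $cT/N$ and $CT/N$ of the $V_i$.

Define $U_j$ as follows. On the scenarios with $V_i$ in the $j$-th interval, it is $V$ minus its mean over those scenarios. Elsewhere it is zero. Then $|U_j|\ge cT^{1/2}N^{-3/2}$. Put

$$\mathcal U=\Big\{\sum_j\beta_jU_j:\ 0\le\beta_j\le1\Big\}.$$

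For $U\in\mathcal U$, the vector $V-U$ is nondecreasing, $|U|\le\varrho:=2\sqrt T/N$, and $\sup_\alpha|\int_0^\alpha U|\le C/N^2$. Since $I-P$ has rank two,

$$w(P\mathcal U)\ge\sum_j|U_j|/\sqrt{2\pi}-\sqrt2\,\varrho\ge c\sqrt{T/N}.$$

The min-max in (7) is $\varrho$-Lipschitz in $\Gamma$, and $\varrho\sqrt n=2\sqrt{T/N}/\sqrt{C_1}$. Choose $C_1$ large. By (7) and Gaussian concentration, with probability tending to one, the convex set $\Gamma P\mathcal U$ contains a centered ball of radius $c_1\sqrt{T/n}$, where $c_1>0$ is absolute.

Let $F$ be the indicator of $\{V>0\}$, and put $t=c_1/n$. With probability tending to one, $|\Gamma PF|\le\sqrt{nT}$. Hence $\Gamma P(tF-U)=0$ for some $U\in\mathcal U$.

The vector $Y=V+tF-U$ is nondecreasing, $\Gamma PY=0$, and $\langle Y,Z^*\rangle\to1$. By (21), $g_{Y-EY}/\langle Y,Z^*\rangle\in\mathcal G$. Moreover,

$$g_{Y-EY}=\sigma(V)g_{Z^*}+t\,g_{F-EF}+O(n^{-2}).$$

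The functions $g_{Z^*}$ and $g_{F-EF}$ converge uniformly to $g_W$ and $\frac12\min\{\alpha,1-\alpha\}$, which are linearly independent. The constructed profile is therefore at distance at least $c/n$ from $g_{Z^*}$. □

## 6 Conclusions

The solution set of the inverse portfolio problem has been measured for an investor who optimizes over sampled scenarios. For normal returns with $k$ arbitrary factors, one portfolio asymptotically determines the direction of the centered risk identifier, provided $n/(k+\ln T)\to\infty$ and $\limsup n/T<1$. This holds for every finite law-invariant deviation measure.

Whether the portfolio also determines a mixed CVaR-deviation depends on the atoms of the optimal return. For normal scenarios, the answer changes at the ratio $n/T=\gamma_c$ in (2), and Proposition 9 gives the limiting diameter outside a countable set of ratios. For the mean-variance portfolio, the diameter is of order $1/n$ when $\ln T\ll n\ll T/\ln T$.

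These results require exact knowledge of the investor's scenarios and weights. They do not address noisy observations, constraints on short selling, or non-normal idiosyncratic returns.

## References

[1] Amelunxen D., Lotz M., McCoy M.B., Tropp J.A., Living on the edge: phase transitions in convex programs with random data. Information and Inference, Vol. 3, No. 3, 2014, pp. 224–294

[2] Azaïs J.-M., Wschebor M., Level Sets and Extrema of Random Processes and Fields, Wiley, 2009

[3] Bernard C., Chen J.S., Vanduffel S., Rationalizing investors' choices. Journal of Mathematical Economics, Vol. 59, 2015, pp. 10–23

[4] Chatterjee S., A new perspective on least squares under convex constraint. Annals of Statistics, Vol. 42, No. 6, 2014, pp. 2340–2381

[5] Ciliberti S., Kondor I., Mézard M., On the feasibility of portfolio optimization under expected shortfall. Quantitative Finance, Vol. 7, No. 4, 2007, pp. 389–396

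[6] Dybvig P.H., Ross S.A., Portfolio efficient sets. Econometrica, Vol. 50, No. 6, 1982, pp. 1525–1546

[7] Gordon Y., Some inequalities for Gaussian processes and applications. Israel Journal of Mathematics, Vol. 50, No. 4, 1985, pp. 265–289

[8] Gordon Y., On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Lecture Notes in Mathematics, Vol. 1317, Springer, 1988, pp. 84–106

[9] Grechuk B., Palczewski A., Palczewski J., On the solution uniqueness in portfolio optimization and risk analysis. arXiv:1810.11299, 2018

[10] Grechuk B., Zabarankin M., Inverse portfolio problem with mean-deviation model. European Journal of Operational Research, Vol. 234, No. 2, 2014, pp. 481–490

[11] Grechuk B., Zabarankin M., Inverse portfolio problem with coherent risk measures. European Journal of Operational Research, Vol. 249, No. 2, 2016, pp. 740–750

[12] Hu H., Lu Y.M., SLOPE for sparse linear regression: asymptotics and optimal regularization. IEEE Transactions on Information Theory, Vol. 68, No. 11, 2022, pp. 7627–7664

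[13] Kalinchenko K., Uryasev S., Rockafellar R.T., Calibrating risk preferences with generalized CAPM based on mixed CVaR deviation. Journal of Risk, Vol. 15, No. 1, 2012, pp. 45–70

[14] Li J.Y.-M., Inverse optimization of convex risk functions. Management Science, Vol. 67, No. 11, 2021, pp. 7113–7141

[15] Montanari A., Zhou K., Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022

[16] Rockafellar R.T., Uryasev S., Zabarankin M., Generalized deviations in risk analysis. Finance and Stochastics, Vol. 10, No. 1, 2006, pp. 51–74

[17] Rockafellar R.T., Uryasev S., Zabarankin M., Optimality conditions in portfolio analysis with general deviation measures. Mathematical Programming, Vol. 108, No. 2–3, 2006, pp. 515–540

[18] Thrampoulidis C., Oymak S., Hassibi B., Regularized linear regression: a precise analysis of the estimation error. Proceedings of the 28th Conference on Learning Theory, 2015, pp. 1683–1709

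[19] Zhang C.-H., Risk bounds in isotonic regression. Annals of Statistics, Vol. 30, No. 2, 2002, pp. 528–555

[20] Zhou K., Yuan M., Efficient and adaptive estimation of portfolio weights with spectral risk measures. arXiv:2609.31994, 2026
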